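# Strictly Pseudocontractive Models of Asymptotically Nonexpansive Mappings in Hilbert Spaces: The Sharp Hölder Exponent 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether a change of variables can turn an asymptotically nonexpansive mapping $T$ into a strict pseudocontraction. For every $\alpha\in(0,1/2]$ and $\zeta\in(0,1)$, we construct an embedding $\Phi$ into a Hilbert space with $\|\Phi x-\Phi y\|\asymp\|x-y\|^\alpha$, and a $\zeta$-strict pseudocontraction $S$ with $\Phi T=S\Phi$. In infinite dimensions this range is optimal: a single asymptotically nonexpansive self-mapping of the whole space excludes every $\alpha>1/2$, and excludes $\zeta=0$ for every $\alpha$. On compact nonconvex domains, the bi-Lipschitz case $\alpha=1$ can fail even when the Lipschitz constant of $T^n$ is at most $1+\exp(-n^\beta)$, for any prescribed $\beta\in(0,1)$.

**Keywords:** asymptotically nonexpansive mapping; strictly pseudocontractive mapping; conjugacy; snowflake embedding

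**MSC:** 47H09; 47H10; 46B85

## 1. Introduction

In what follows, $H$ and $\mathcal H$ are real Hilbert spaces and $X$ is a nonempty subset of $H$. A mapping $T:X\to X$ is *asymptotically nonexpansive* [1] if there are numbers $\theta_n\ge0$ with $\theta_n\to0$ and
$$\|T^nx-T^ny\|\le(1+\theta_n)\|x-y\|,\quad \forall x,y\in X,\ n\ge1.$$
A mapping $S:\mathcal H\to\mathcal H$ is a *$\zeta$-strict pseudocontraction* [2], where $\zeta\in[0,1)$, if
$$\|Su-Sv\|^2\le\|u-v\|^2+\zeta\|(u-Su)-(v-Sv)\|^2,\quad\forall u,v\in\mathcal H.$$
Both classes contain the nonexpansive mappings, and neither contains the other.

In 2019, Ceng, Petruşel, Wen and Yao [3] studied algorithms that seek a common fixed point of one mapping from each class which also solves a variational inequality. They treat the two mappings differently. The mapping $S$ is applied once per step and averaged. The mapping $T$ enters through the powers $T^n$, under the extra hypothesis $T^nx_n-T^{n+1}x_n\to0$. This raises the question of whether the two mappings really have different dynamics, or whether $T$ is a strict pseudocontraction in other coordinates.

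For $\alpha\in(0,1]$ and $\zeta\ge0$, call $\Phi:X\to\mathcal H$ an **$(\alpha,\zeta)$-model** of $T$ if there are constants $c,C>0$ such that, for all $x,y\in X$,
$$c\|x-y\|^\alpha\le\|\Phi x-\Phi y\|\le C\|x-y\|^\alpha, \tag{1}$$
$$\|\Phi Tx-\Phi Ty\|^2\le\|\Phi x-\Phi y\|^2+\zeta\|(\Phi x-\Phi Tx)-(\Phi y-\Phi Ty)\|^2. \tag{2}$$
For $\zeta<1$, inequality (2) means that $\Phi T=S\Phi$ for some $\zeta$-strict pseudocontraction $S$ of $\mathcal H$ (Lemma 2). We also allow $\zeta\ge1$, so the negative results below cover all pseudocontractions.

The closest earlier work concerns nonexpansive models. Goebel and Kirk [4] studied mappings with uniformly Lipschitzian iterates. These are nonexpansive for the equivalent metric $\sup_{n\ge0}\|T^nx-T^ny\|$, but that metric need not be Hilbertian. Foguel [5] found a power-bounded linear operator that is not similar to a contraction. Kalton and Le Merdy [6] showed that a similarity need not even bring the power bound close to one. We know of no earlier study of strictly pseudocontractive models.

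Our main result is that, when $H$ is infinite-dimensional, **every asymptotically nonexpansive $T:H\to H$ has an $(\alpha,\zeta)$-model if and only if $\alpha\le1/2$ and $\zeta>0$**. The positive half (Theorem 1) holds on arbitrary subsets and needs only $\sup_n\theta_n<\infty$. The negative half (Theorem 2) uses a mapping with $\theta_n\to0$ slowly that satisfies the extra hypothesis of [3] for every sequence $\{x_n\}$. Theorem 3 shows that, on compact nonconvex domains, even stretched exponential decay of $\theta_n$ does not guarantee a bi-Lipschitz model.

Several ideas are borrowed. Theorem 1 uses Schoenberg's kernels [7] and the classical device of summing over finitely many powers [8]. The accumulation of small losses in Theorems 2 and 3 follows the diamond graph arguments of [9,10]. Lemma 5 is a finite form of Lévy's determinism of Brownian motion indexed by a Hilbert space [11].

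## 2. Preliminaries

We write $t_+=\max\{t,0\}$ and $\chi(t)=\min\{t_+,1\}$. The projection onto the closed ball of radius $r\ge0$ about the origin is denoted by $P_r$. It satisfies
$$\|P_rv-P_{r'}v'\|\le\|v-v'\|+|r-r'|.$$

**Lemma 1** ([7]). *There is a mapping $\psi$ from $H$ into a Hilbert space $\mathcal F$ with $\langle\psi(x),\psi(y)\rangle=e^{-\|x-y\|^2}$. For $0<p\le2$, there is a mapping $\Phi_0$ from $H$ into a Hilbert space with $\|\Phi_0x-\Phi_0y\|^2=\|x-y\|^p$.*

**Lemma 2.** *If $\Phi:X\to\mathcal H$ is injective and satisfies (2) with $\zeta\in[0,1)$, then $\Phi T=S\Phi$ for some $\zeta$-strict pseudocontraction $S:\mathcal H\to\mathcal H$.*

**Proof.** By the identity
$$\|\zeta a+(1-\zeta)b\|^2=\zeta\|a\|^2+(1-\zeta)\|b\|^2-\zeta(1-\zeta)\|a-b\|^2,$$
inequality (2) says that $\Phi x\mapsto\zeta\Phi x+(1-\zeta)\Phi Tx$ is nonexpansive. The Kirszbraun–Valentine theorem [12] extends it to a nonexpansive $R:\mathcal H\to\mathcal H$. By the same identity, $S=(R-\zeta I)/(1-\zeta)$ is as required. □

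The next lemma is a standard form of approximate differentiability (compare [13]). The *slope* of a sequence $\{p_j\}$ on $[b,b+\ell]$ is $(p_{b+\ell}-p_b)/\ell$.

**Lemma 3.** *Given $C,\eta,\ell_0>0$, the following holds for all large $K$. If $p_0,\dots,p_{2^K}\in\mathcal H$ and $\|p_{j+1}-p_j\|\le C$, then there is a dyadic interval $[b,b+\ell]\subset[0,2^K]$ with $\ell\ge\ell_0$ whose slope $g$ satisfies*
$$\|g\|\ge2^{-K}\|p_{2^K}-p_0\|,\qquad \|p_j-p_b-(j-b)g\|\le\eta\ell\quad(b\le j\le b+\ell).$$

**Proof.** Let $s_i$ be the largest squared norm of a slope on a dyadic interval of length $2^i$. Then $C^2\ge s_0\ge\dots\ge s_K$. Fix $q$ with $2^{1-q}C\le\eta/2$. For large $K$, some $i\ge q$ satisfies $2^i\ge\ell_0$ and $s_{i-q}-s_i\le\eta^2/4$.

Take an interval attaining $s_i$ and divide it into $2^q$ equal parts. Their slopes have mean $g$ and mean square deviation at most $\eta^2/4$. The error is therefore at most $\eta\ell/2$ at the division points. Between them it increases by at most $2^{1-q}C\ell\le\eta\ell/2$. □

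## 3. Main Results

For Lemma 4 and Theorem 1, we assume only that, for some $\Lambda\ge1$,
$$\|T^nx-T^ny\|\le\Lambda\|x-y\|,\quad\forall x,y\in X,\ n\ge0. \tag{3}$$
Every asymptotically nonexpansive mapping satisfies (3). Put
$$\sigma(x)=\sup_{n\ge0}\|T^{n+1}x-T^nx\|,\qquad m(x,y)=\min\{\|x-y\|,\max\{\sigma(x),\sigma(y)\}\}.$$
The function $\sigma$ is $2\Lambda$-Lipschitzian, and
$$\|x-Tx\|\le\sigma(x)\le\Lambda\|x-Tx\|,\qquad\sigma(Tx)\le\sigma(x),\qquad m(T^nx,T^ny)\le\Lambda m(x,y).$$

**Lemma 4.** *For $0<p\le1$, there are a mapping $\Psi$ from $X$ into a Hilbert space and constants $c_1,C_1>0$ such that*
$$\|\Psi x-\Psi y\|^2\le C_1m(x,y)^p,\qquad\|(\Psi x-\Psi Tx)-(\Psi y-\Psi Ty)\|^2\ge c_1m(x,y)^p.$$

**Proof.** Define $\Psi x\in L^2((0,\infty),\lambda^{p-1}d\lambda;\mathcal F)$ by
$$(\Psi x)(\lambda)=(1-\lambda/\sigma(x))_+\,\psi(x/\lambda),$$
with $\Psi x=0$ when $\sigma(x)=0$. The function $s\mapsto(1-\lambda/s)_+$ is $1/\lambda$-Lipschitzian on $[0,\infty)$. Hence
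$$\|(\Psi x)(\lambda)-(\Psi y)(\lambda)\|\le\min\{2,(2\Lambda+2)\|x-y\|/\lambda\}.$$
The left side vanishes for $\lambda\ge\max\{\sigma(x),\sigma(y)\}$. Integration gives the first estimate.

For the second, assume $\sigma(x)\ge\sigma(y)$ and let $0<\lambda\le m(x,y)/(2\Lambda)$. Then $\lambda/\sigma(x)\le1/2$, and both $Tx$ and $y$ lie at distance at least $2\lambda$ from $x$. Since the kernel of $\psi$ is positive,
$$\langle(\Psi x-\Psi Tx-\Psi y+\Psi Ty)(\lambda),\psi(x/\lambda)\rangle\ge\tfrac12-2e^{-4}>\tfrac14.$$
Integrating over these $\lambda$ completes the proof. □

**Theorem 1.** *Let $T:X\to X$ satisfy (3). Then $T$ has an $(\alpha,\zeta)$-model for every $\alpha\in(0,1/2]$ and $\zeta>0$. If $H$ is infinite-dimensional and $\zeta<1$, one can take $\Phi:X\to H$ and $\Phi T=S\Phi$ for a $\zeta$-strict pseudocontraction $S:H\to H$.*

**Proof.** Put $p=2\alpha$. For an integer $N\ge1$ and a number $A>0$, define
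$$\Phi x=(\Phi_0x,\ A\Psi x,\ A\Psi Tx,\ \dots,\ A\Psi T^{N-1}x).$$
Lemmas 1 and 4 give (1).

Fix $x,y$ and write $m_j=m(T^jx,T^jy)$. Since $t^p$ is subadditive,
$$\|Tx-Ty\|^p-\|x-y\|^p\le\min\{\Lambda\|x-y\|,\ \sigma(x)+\sigma(y)\}^p\le(2\Lambda)^pm_0^p.$$
The contributions of the other coordinates telescope, so
$$\|\Phi Tx-\Phi Ty\|^2-\|\Phi x-\Phi y\|^2\le(2\Lambda)^pm_0^p+A^2C_1m_N^p. \tag{4}$$
Lemma 4 and the inequalities $m_N\le\Lambda m_j$ for $j<N$ yield
$$V:=\|(\Phi x-\Phi Tx)-(\Phi y-\Phi Ty)\|^2\ge A^2c_1\sum_{j<N}m_j^p\ge A^2c_1\max\{m_0^p,\ N\Lamb^{-p}m_N^p\}.$$
Choose $A^2\ge2(2\Lambda)^p/(\zeta c_1)$ and $N\ge2C_1\Lambda^p/(\zeta c_1)$. Each term on the right of (4) is then at most $\zeta V/2$, which proves (2).

If $H$ is infinite-dimensional, the continuity of $\Phi$ shows that the closed span of $\Phi(X)$ embeds isometrically in $H$. Lemma 2 gives the last assertion. □

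We turn to optimality. The next lemma says that two nearly isometric Hölder images of a high-dimensional cube cannot always agree on one half while separating at the opposite vertex. Let $U_k=\{\pm k^{-1/2}\}^k\subset\mathbb R^k$.

**Lemma 5.** *Given $B,c>0$ and $\gamma\in(0,1]$, there are $k\ge1$ and $\eta>0$ with the following property. Let $F$ and $G_v^\pm$ $(v\in U_k)$ be mappings from $U_k$ into $\mathcal H$, each Hölder continuous with exponent $\gamma$ and constant $B$. Suppose that, for every $v$,*
$$G_v^+x=G_v^-x\quad\text{whenever }\langle x,v\rangle\le0,\qquad\|G_v^+v-G_v^-v\|\ge c.$$
*Then, for some $v,x,y\in U_k$ and some choice of sign,*
$$\big|\,\|G_v^\pm x-G_v^\pm y\|^2-\|Fx-Fy\|^2\,\big|>\eta.$$

**Proof.** Choose $s_0\in(0,1)$ with $B(2-2s_0)^{\gamma/2}\le c/8$. By the identity theorem for power series, the sequences $(s^n)_{n\ge0}$ with $-1<s<0$ span a dense subspace of $\ell^2$. Hence there are $s_1,\dots,s_r\in(-1,0)$ and real numbers $a_1,\dots,a_r$ such that
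$$\sum_{i=1}^ra_i=1,\qquad\sup_{n\ge0}\Big|s_0^n-\sum_{i=1}^ra_is_i^n\Big|\le\frac c{16B}.$$
The equality is arranged by a small adjustment of $a_1$, using the coordinate $n=0$. Put $A=1+\sum_i|a_i|$ and $\eta=c^2/(64A^2)$. Choose $k$ with $4B\sum_{i=1}^r|a_i|/(ks_i^2)\le c/4$.

Let $\mu_{s,v}$ be the law of a random $x\in U_k$ whose coordinates independently equal those of $v$ with probability $(1+s)/2$. The signed measure
$$\nu_v=\mu_{s_0,v}-\sum_{i=1}^ra_i\mu_{s_i,v}$$
has total mass zero and total variation at most $A$. For the Walsh functions $\omega_J(x)=\prod_{j\in J}\sqrt k\,x_j$, we have $\int\omega_J\,d\mu_{s,v}=s^{|J|}\omega_J(v)$. The range of $F$ has diameter at most $2B$, so Parseval's identity gives
$$2^{-k}\sum_v\Big\|\int F\,d\nu_v\Big\|^2\le\Big(\frac c{16B}\Big)^2\sum_{J\ne\emptyset}\|\widehat F(J)\|^2\le\frac{c^2}{64}.$$
Fix $v$ with $\|\int F\,d\nu_v\|\le c/8$, and suppose the conclusion is false. Every mapping $G:U_k\to\mathcal H$ satisfies
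$$\Big\|\int G\,d\nu_v\Big\|^2=-\frac12\iint\|Gx-Gy\|^2\,d\nu_v(x)\,d\nu_v(y).$$
Thus $\|\int G_v^\pm d\nu_v\|^2\le c^2/64+\eta A^2/2<c^2/36$. For $\Delta=G_v^+-G_v^-$, it follows that
$$\Big\|\int\Delta\,d\nu_v\Big\|<\frac c3. \tag{5}$$

On the other hand, $\int\|x-v\|^2d\mu_{s_0,v}=2-2s_0$. The choice of $s_0$ therefore gives $\|\int\Delta\,d\mu_{s_0,v}\|\ge3c/4$. Moreover, $\|\Delta x\|\le4B$ everywhere because $\Delta(-v)=0$, and $\Delta x=0$ unless $\langle x,v\rangle>0$. For $i\ge1$, Chebyshev's inequality bounds the $\mu_{s_i,v}$-probability of that event by $1/(ks_i^2)$. Hence $\|\int\Delta\,d\nu_v\|\ge3c/4-c/4$, contradicting (5). □

**Theorem 2.** *Let $H$ be infinite-dimensional. There is an asymptotically nonexpansive $T:H\to H$ with $T0=0$ and $\sup_x\|T^{n+1}x-T^nx\|\to0$ that has the following property. Suppose that $\Phi:H\to\mathcal H$ satisfies (2) with $\zeta\ge0$, and that, for some positive $c,C,\alpha,\alpha'$,*
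$$c\|x-y\|^{\alpha'}\le\|\Phi x-\Phi y\|\le C\|x-y\|^\alpha\quad\text{whenever }\|x-y\|\le1.$$
*Then $\alpha\le1/2$ and $\zeta>0$.*

**Proof.** We construct finite-dimensional mappings $T_m$, $m\ge2$, and take their direct sum.

**Step 1.** We define $T_m$. Put $a=1/m$. Obtain $k,\eta$ from Lemma 5 with $B=2m$, $\gamma=1/m$ and separation constant $(2a)^m/m$. Choose an integer $N$ with $N\eta/2>4^{k+1}B^2$. Then choose $s\le2^{-m}$, with $1/s$ an integer, so small that $M_m:=4N/(as)$ satisfies
$$4m^3M_m(2s)^{1+2/m}\le\rho:=4^{-k-1}\eta. \tag{6}$$
This is possible because the left side is a constant multiple of $s^{2/m}$.

Write $\xi=(x,(v_j,w_j)_{0\le j<N})$, where $x,v_j\in\mathbb R^k$ and $w_j\in\mathbb R$. For $u\in[0,4N]$, define
$$R_u\xi=\big(x,\ (P_{\chi(u-4j)}v_j,\ P_{\phi_j}w_j)_{0\le j<N}\big),\qquad\phi_j=a\,\chi(u-4j-2+\langle P_1x,P_1v_j\rangle).$$
Here $\phi_j=0$ for $u\le4j+1$, and $\phi_j=a$ for $u\ge4j+4$. These mappings have three properties.

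- For $u'\le u$, we have $R_{u'}R_u=R_{u'}$. Indeed, the radii are nondecreasing in $u$, and $R_u$ changes $P_1v_j$ only when $u<4j+1$, in which case $\phi_j=0$.
- The mapping $R_u$ is $(1+2a)$-Lipschitzian, since at most one $\phi_j$ depends on $\xi$ for a given $u$.
- The curve $u\mapsto R_u\xi$ is $1$-Lipschitzian, since only one of the components $v_j,w_j$ moves at a time.

For $\tau\in\mathbb R$, put $\tau_n=(\min\{\tau,4N/a\}-ns)_+$ and define $T_m(\tau,\xi)=(\tau_1,R_{a\tau_1}\xi)$. Then $T_m0=0$ and
$$T_m^n(\tau,\xi)=(\tau_n,R_{a\tau_n}\xi),\quad n\ge1.$$
Thus each $T_m^n$ is $(1+3a)$-Lipschitzian, and $\|T_m^{n+1}z-T_m^nz\|\le2s$ for all $z$ and $n\ge1$. For $n\ge M_m$, the mapping $T_m^n$ is the orthogonal projection onto the $x$-coordinates.

Place the domains of the $T_m$ in mutually orthogonal subspaces of $H$. Let $T=\bigoplus_mT_m$, acting as zero on the orthogonal complement. The Lipschitz constant of $T^n$ is at most $1+\sup\{3/m:M_m>n\}$, which tends to $1$. Also,
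$$\sup_z\|T^{n+1}z-T^nz\|^2\le\sum_{m:\,M_m>n}4^{1-m}\to0.$$

**Step 2.** We show that $\Phi$ almost decreases distances along certain orbits. Suppose, for a contradiction, that $\zeta=0$ or $\alpha>1/2$. Choose $m\ge\max\{2,\zeta\}$ so large that, writing $d=\|z-z'\|$,
$$\|\Phi z-\Phi z'\|\ge d^m/m\quad(d\le1),\qquad\|\Phi z-\Phi z'\|\le m\,d^{1/m}\quad(d\le4).$$
The range $1<d\le4$ follows by subdividing segments. If $\alpha>1/2$, require also that $\|\Phi z-\Phi z'\|\le m\,d^{1/2+1/m}$ for $d\le1$.

A *label* is a pair $(v_j,\epsilon_j)\in U_k\times\{\pm1\}$. Given $N$ labels, $x\in U_k$ and $u\in as\mathbb Z\cap[0,4N]$, put
$$z(x,u)=\big(u/a,\ R_u(x,(v_j,a\epsilon_j)_j)\big),\qquad Q(x,y,u)=\|\Phi z(x,u)-\Phi z(y,u)\|^2.$$
The mapping $x\mapsto z(x,u)$ is $2$-Lipschitzian. Hence $x\mapsto\Phi z(x,u)$ is $\gamma$-Hölder with constant $B$.

For $u>0$, we have $Tz(x,u)=z(x,u-as)$, and this step has length at most $2s$. The last term of (2) is therefore at most $4m^3(2s)^{1+2/m}$ along these orbits. By (6),
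$$Q(x,y,u')\le Q(x,y,u)+\rho,\quad u'\le u. \tag{7}$$

**Step 3.** We choose the labels successively. Put $E(u)=\sum_{x,y\in U_k}Q(x,y,u)$, so that $0\le E(u)\le4^{k+1}B^2$. For $u\le4j$, the points $z(x,u)$ depend only on the labels with indices below $j$.

Suppose these labels have been chosen. Put $Fx=\Phi z(x,4j)$, and let $G_v^\pm x=\Phi z(x,4j+2)$ when the $j$th label is $(v,\pm1)$. The two points $z(x,4j+2)$ differ only in the coordinate $w_j=\pm a\chi(\langle x,v\rangle)$. They coincide if $\langle x,v\rangle\le0$, and lie at distance $2a$ if $x=v$.

Lemma 5 thus provides a $j$th label and points $x,y$ with $|Q(x,y,4j+2)-Q(x,y,4j)|>\eta$. Since $\rho<\eta$, inequality (7) shows that this difference is positive. Applying (7) to the other pairs, and again between $4j+2$ and $4j+4$, we obtain
$$E(4j+4)\ge E(4j)+\eta-2\cdot4^k\rho=E(4j)+\eta/2.$$
After $N$ choices, $E(4N)\ge N\eta/2>4^{k+1}B^2$, a contradiction. □

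Theorems 1 and 2 together give the main result.

**Corollary 1.** *Let $H$ be infinite-dimensional, $\alpha\in(0,1]$ and $\zeta\ge0$. Every asymptotically nonexpansive $T:H\to H$ has an $(\alpha,\zeta)$-model if and only if $\alpha\le1/2$ and $\zeta>0$.*

We next consider rapidly decaying $\theta_n$. Fix $\beta\in(0,1)$ and $D\ge1$, and put $\theta_n=\exp(-n^\beta)$.

A *bundle of length $N$* is a finite set of sequences $z(t)$, $t=0,1,\dots$, in a Euclidean space. Its members are constant for $t\ge N$, satisfy $\|z(t+1)-z(t)\|<1$, and obey
$$\|z(t+n)-z'(t'+n)\|\le(1+\theta_n)\|z(t)-z'(t')\| \tag{8}$$
for all members $z,z'$, all $t,t'\ge0$ and all $n\ge1$. A *$D$-shadow* assigns to each member $z$ a sequence $\hat z(t)$, $0\le t\le N$, in a Hilbert space, such that
$$\|z(t)-z'(t)\|\le\|\hat z(t)-\hat z'(t)\|\le D\|z(t)-z'(t)\|,\qquad\|\hat z(t+1)-\hat z(t)\|\le D,$$
$$\|\hat z(t+1)-\hat z'(t+1)\|^2\le\|\hat z(t)-\hat z'(t)\|^2+D^2. \tag{9}$$
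A bundle has *bound $E$* if it has members $z_0,z_1$ with $z_0(N)\ne z_1(N)$ such that every $D$-shadow satisfies
$$\|\hat z_0(N)-\hat z_1(N)\|^2\le E\|z_0(N)-z_1(N)\|^2.$$

**Lemma 6.** *If some bundle has bound $E\ge1$, then some bundle has bound $E-1/4$.*

**Proof.** **Step 1.** We construct the new bundle. Translate the old one so that $z_0(N)=0$, and put $L=\|z_1(N)\|$. The sequences $(z,0)$ and $(0,z)$ form a bundle $\mathcal Y$ in the orthogonal sum of two copies of the space. Put $o=(z_0,0)$, $y_1=(z_1,0)$ and $y_2=(0,z_1)$.

Fix $\gamma\in(1,1/\beta)$, and let $\nu_k=k^{-\gamma/2}$ and $\nu=(\sum_k\nu_k^2)^{1/2}$. We choose $\delta>0$ small, then an integer $M\ge4N$ large, and finally $K$ large. Positive constants $c,C$ below do not depend on $M$ or $K$.

Let $\varphi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1]$ and to $\pi/2$ on $[2,\infty)$. Put
$$\kappa(t)=\frac{\delta}{6M}(3M-t)_+^2,\qquad r_k(t)=\delta\nu_k(2^k-t)_+,\qquad\mathbf e(\vartheta)=(\cos\vartheta,\sin\vartheta).$$
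With orthonormal vectors $f_0,\dots,f_{2^K}$, define, for $0\le j\le2^K$ and $y\in\mathcal Y$,
$$w_{j,y}(t)=\Big(jL+\|y(t)\|\sin\varphi(t/M),\ \ y(t)\cos\varphi(t/M),\ \ \kappa(t)f_j,\ \ \big(r_k(t)\,\mathbf e(j/2^k)\big)_{k=1}^{K+1}\Big).$$
These sequences are constant for $t\ge N':=2^{K+1}\ge3M$. Their steps exceed the largest old step by at most $C/M+\delta(1+\nu)$, and so are less than $1$.

**Step 2.** We verify (8). Let $t\le t'$ and $d_n=\|w_{j,y}(t+n)-w_{j',y'}(t'+n)\|$. The functions $\kappa$ and $r_k$ are nonnegative, convex and nonincreasing. Their contributions to $d_n^2$ have the form $(r-r')^2+2rr'(1-\cos\vartheta)$ with $\vartheta$ fixed, and never increase with $n$. The first two components are constant from time $2M$ on. It therefore suffices to bound the growth in steps whose smaller time is below $2M$.

*Case $j=j'$.* Put $h=\min\{t'-t,M\}$. In each such step, the difference of the two values of $\kappa$ is at least $\delta h/6$ and decreases by at least $\delta h/(3M)$. Its square thus drops by at least $ch^2/M$.

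If $t\ge N$, then $y$ and $y'$ are constant, and the first two components contribute $G((t+n)/M,(t'+n)/M)$, where
$$G(u,u')=\big(\|y\|\sin\varphi(u)-\|y'\|\sin\varphi(u')\big)^2+\|y\cos\varphi(u)-y'\cos\varphi(u')\|^2.$$
The function $G(u,u)$ is nonincreasing, and $G$ has bounded first and second derivatives. Hence $(\partial_u+\partial_{u'})G\le C\min\{|u-u'|,1\}$, and the growth in one step is at most $Ch/M^2$. Since $h$ is an integer, $d_n$ is nonincreasing for large $M$.

If $t<N$ and $h\ge M/2$, the growth in one step is at most $C$ and the drop is at least $cM$. Again $d_n$ is nonincreasing.

If $t<N$ and $h<M/2$, then $\varphi$ vanishes during the first $N$ steps. For $n\le N$, inequality (8) follows from the same inequality for $\mathcal Y$. Letting $n\to\infty$ in the inequality for $\mathcal Y$ gives $d_N\le d_0$. The case $t\ge N$ handles the remaining steps.

*Case $j\ne j'$.* Choose $k$ with $2^{k-1}\le|j-j'|<2^k$. In each relevant step, the first two components contribute growth at most $C2^k/M+C$. The $\kappa$-component contributes a drop of at least $cM$. Thus $d_n$ is nonincreasing if $2^k\le M^{3/2}$.

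Suppose $2^k>M^{3/2}$ and $t<2M$. With $\vartheta=|j-j'|/2^k\in[1/2,1)$, the $r_k$-component contributes
$$\cos\vartheta\,(r-r')^2+(1-\cos\vartheta)(r^2+r'^2),\qquad r=r_k(t+n),\ r'=r_k(t'+n).$$
This drops by at least $c\nu_k^22^k$ in each of the first $2^{k-2}$ steps. Consequently,
$$d_n^2-d_0^2\le2^k\big[C\min\{n/M,1\}-ck^{-\gamma}\min\{n,2^{k-2}\}\big].$$
For large $M$, the right side can be positive only if $n<2^{k-2}$ and $k^\gamma\ge c\max\{n,M\}$. Since $d_0\ge c2^k$, in that event
$$d_n/d_0\le1+C2^{-k}\le1+C\exp\big(-c\max\{n,M\}^{1/\gamma}\big)\le1+\theta_n.$$
The last inequality holds for all $n$ once $M$ is large, because $1/\gamma>\beta$. Fix such an $M$.

**Step 3.** We show that the new bundle has bound $E-1/4$. Take any $D$-shadow. For each $j$, it restricts on $0\le t\le N$ to shadows of both copies of the old bundle. The vectors $v_{j,i}=\hat w_{j,y_i}(N)-\hat w_{j,o}(N)$, $i=1,2$, therefore satisfy
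$$\|v_{j,i}\|^2\le EL^2,\qquad\|v_{j,1}-v_{j,2}\|^2\ge2L^2.$$
The parallelogram law gives
$$\|\tfrac12(v_{j,1}+v_{j,2})\|\le L\sqrt{E-1/2}. \tag{10}$$

Put $p_j=\hat w_{j,o}(3M)$ and $u_{j,y}=\hat w_{j,y}(3M)-\hat w_{j,y}(N)$, so that $\|u_{j,y}\|\le3MD$. At time $3M$, the points $w_{j,y_1}$ and $w_{j,y_2}$ coincide and lie within $\delta\nu$ of $w_{j+1,o}$. Hence $\|p_{j+1}-p_j\|\le C$ and, for $i=1,2$,
$$\|p_{j+1}-p_j-(v_{j,i}+u_{j,y_i}-u_{j,o})\|\le D\delta\nu. \tag{11}$$

Let $J\ge2$ be a power of two, $\eta>0$ and $\ell_0\ge J$. Apply Lemma 3 to $\{p_j\}$, obtaining $[b,b+\ell]$ and $g$. Then $\|g\|\ge L$. Put $e=g/\|g\|$ and $h=\ell/J$. For $b+h\le j<b+\ell$, set
$$A=\hat w_{j,y_i}(3M)-p_{j-h},\qquad U=u_{j,y_i}-u_{j-h,o}.$$
We have $\|A-hg\|\le2\eta\ell+DL$. Summing (9) from $N$ to $3M$ gives $\|A\|^2\le\|A-U\|^2+3MD^2$, so $\langle A,U\rangle\le CM^2$. Thus
$$\langle U,e\rangle\le\varepsilon:=C(M^2/h+M\eta J).$$
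Averaging (11) over $i=1,2$ and using (10), we find
$$\langle p_{j+1}-p_j,e\rangle\le L\sqrt{E-1/2}+D\delta\nu+\langle u_{j-h,o}-u_{j,o},e\rangle+\varepsilon.$$
Now average over $b+h\le j<b+\ell$. The left side has mean at least $\|g\|-2\eta$. The $u$-terms telescope and have mean at most $CM/J$. Choosing $J$ large, then $\eta$ small, then $\ell_0$ large, we make $2\eta+CM/J+\varepsilon\le\delta$. For $\delta$ chosen small enough at the outset,
$$2^{-K}\|p_{2^K}-p_0\|\le L\sqrt{E-1/2}+\delta(1+D\nu)\le L\sqrt{E-1/3}.$$
Finally, (9) shows that, for large $K$,
$$\|\hat w_{2^K,o}(N')-\hat w_{0,o}(N')\|^2\le4^KL^2(E-1/3)+2^{K+1}D^2\le4^KL^2(E-1/4).$$
Since $\|w_{2^K,o}(N')-w_{0,o}(N')\|=2^KL$, the lemma follows. □

**Theorem 3.** *For every $\beta\in(0,1)$, there are a countable compact set $X\subset\ell^2$ and a mapping $T:X\to X$, asymptotically nonexpansive with $\theta_n=\exp(-n^\beta)$, that has no $(1,\zeta)$-model for any $\zeta\ge0$.*

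**Proof.** Fix an integer $D\ge1$. Two distinct constant sequences form a bundle with bound $D^2$. Repeated use of Lemma 6 gives a bundle with bound less than $1$, which can have no $D$-shadow. By (8), the rule $Tz(t)=z(t+1)$ is well defined on its finite range and has the required rate.

Translate a fixed point to $0$ and rescale the range by a factor $\lambda_D$ so that it lies in the ball of radius $1/D$. Place these sets in mutually orthogonal subspaces, and let $X$ be their union. Then $X$ is countable and compact. Since $T0=0$, the required estimate also holds for points of different subspaces.

Suppose $\Phi$ is a $(1,\zeta)$-model, normalized so that $c=1$ in (1). Take $D\ge C$ with $D^2\ge4\zeta C^2$. Then $\hat z(t)=\lambda_D^{-1}\Phi(\lambda_Dz(t))$ is a $D$-shadow of the corresponding translated bundle, a contradiction. □

We close with an example and the limits of these results.

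**Example.** On $\mathbb R^2$, let $T(s,t)=(0,4s)$. Since $T^2=0$, this mapping is asymptotically nonexpansive. It is not pseudocontractive, because $\langle Tx,x\rangle>\|x\|^2$ at $x=(1,1)$. Nevertheless, $\Phi x=(x,Tx)$ is a $(1,0)$-model. More generally, $\Phi x=(x,Tx,\dots,T^{N-1}x)$ is a $(1,0)$-model whenever $T$ is Lipschitzian and $T^N$ is nonexpansive. In particular, each summand $T_m$ in Theorem 2 has such a model, and the obstruction appears only in their direct sum.

Theorem 1 is a structural result and does not by itself give an algorithm: the set $\Phi(X)$ need not be convex, and $S$ may have fixed points outside it. We have not determined whether a decay condition on $\theta_n$ permits exponents in $(1/2,1)$, or whether Theorem 3 holds on convex domains.
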